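\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}

\title{Greedy Multi-Agent Reinforcement Learning:\\ Which Networks Make It Provably Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees in multi-agent reinforcement learning (MARL) rely on agents that explore deliberately. We determine when the communication network can do this work instead. Agents in parallel episodic tabular MDPs send transitions to their $\gamma$-hop neighbors. Each keeps its own transitions and a random fraction $q$ of those it receives, and acts greedily on sample averages started from one optimistic value. We show that, for a fixed horizon and up to logarithms, the number of states such a group can handle is polynomially related to $\min\{1/q,\kappa\}$, where $\kappa$ is a combinatorial parameter of the network. With fewer states, every agent's regret over $K$ episodes grows as $\sqrt K$. With more, some MDP and adaptive choice of initial states give every agent linear regret. Two consequences hold on every connected graph. Lossless communication fails already when the number of states is polylogarithmic in the number of agents. Lossy communication with polynomial message life and group size succeeds, with a linear speedup.
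\end{abstract}

\section{Introduction and Related Work}

In cooperative MARL, $M$ agents face the same unknown environment and exchange what they observe. The known bounds on their \emph{regret} come from deliberate exploration, usually a confidence bonus. A \emph{greedy} agent simply trusts its estimates. It can underestimate a good action, abandon it, and never collect the data that would correct the mistake. Greedy behavior is nevertheless what one gets from myopic self-interested agents, and from learners that have no usable confidence bounds.

Lidard, Madhushani and Leonard \cite{lidard} study $Q$-learning agents that forward transitions for $\gamma$ hops on a graph. Their bonus shrinks as an agent's clique grows, on the view that a well-connected agent needs less exploration of its own. They raise the questions of whether sharing should be centralized and how $\gamma$ should be chosen. We take their idea to its limit and ask: on which networks can the bonus be dropped altogether?

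The answer depends on message loss. If agents store different random parts of the traffic, their estimates disagree, and some overestimate the optimal value. Those agents behave like optimistic learners, and their reports correct the others. The difficulty is that each agent hears a different, adaptively generated stream, and always keeps its own data. Whether this adaptivity can make all agents pessimistic at once is a property of the graph. We measure it by a \emph{crowding number} $\kappa$.

Consider $K$ episodes with $S$ states, $A$ actions and horizon $H$. With bonuses and full sharing, the minimax regret per agent has leading order $\sqrt{H^3SAK/M}$ \cite{lancewicki}. See \cite{dubey} for linear MDPs and \cite{barnea} for bandits on graphs. Groups of myopic agents have mainly been studied in bandits. Bala and Goyal \cite{bala} show that local observation can lead an infinite society to the best action, and Zollman \cite{zollman} finds in simulations that sparser networks are more reliable. Banihashem et al.\ \cite{banihashem} prove failure under full sharing, and Immorlica et al.\ \cite{immorlica} design disclosure patterns that avoid it.

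Random data masks are the basis of bootstrapped DQN \cite{osband}, whose heads resemble our agents on a complete graph. Janz et al.\ \cite{janz} prove, for linear bandits with injected noise, that a persistent ensemble always contains an optimistic member. We follow them and \cite{abeille} in deriving regret from frequent optimism. The bonus-free tabular methods of \cite{pacchiano,tiapkin,cassel} resample, or take explicit maxima or quantiles over an ensemble, and \cite{tiapkin} also uses optimistic pseudo-observations. Random discarding of messages appears in \cite{madhushani}, alongside bonuses. That subsampling protects against adaptivity is the theme of \cite{blanc}. To our knowledge, none of this work gives a guarantee for greedy agents on a network of MDPs.

Our contributions are the following, with logarithms suppressed. (1) If $1/q\gtrsim HS$ and $\kappa\gtrsim H^4S^3$, every greedy agent has $\sqrt K$ regret in every MDP (Theorem~\ref{thm:all}). (2) Conversely, on every graph, regret can be linear if $1/q\lesssim S$ or $\kappa\lesssim\sqrt S$ (Theorem~\ref{thm:lower}). Thus the threshold for $q$ is sharp in $S$, and no topology can substitute for message loss. (3) On every connected graph, polynomially large $\gamma$ and $M$ make $\kappa$ large and give group regret of leading order $\sqrt{\alpha H^3SAMK/q}$, where $\alpha$ is an independence number (Theorem~\ref{thm:speed}).

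\section{Mathematical Preliminaries}

Each agent $m\in[M]$ runs its own copy of one MDP with $S$ states, $H$ steps, and at most $A$ actions available in each state. A visit to the step-state-action triple $z=(h,x,a)$ yields a fresh \emph{sample} $y=(r,x')$ from an unknown law $\mathbb P_z$. Here $r\in[0,1]$ is the reward and $x'$ is the next state. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions. All policies are deterministic, and $\pi^*$ is a fixed optimal policy.

In episode $k$ all agents start from the same state $x^k$. As in \cite{jin}, it is chosen by an adversary, which here knows the entire past. A fixed initial state is a special case. If agent $m$ follows $\pi_m^k$, then
\[
\Reg_m(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_m^k}\big)(x^k),
\]
and the group regret is $\Reg_G(K)=\sum_m\Reg_m(K)$.

The agents are the vertices of a connected graph $G$ with distance $d(\cdot,\cdot)$ and closed balls $\mathcal B(m,r)$. The power graph $G_r$ joins agents at distance at most $r$. For the message life $\gamma\ge1$, put $\cN_m=\mathcal B(m,\gamma)$, which includes $m$. We write $\alpha(\cdot)$ for the independence number.

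Throughout, $p\in(0,1)$ is a failure probability and $\iota=\log(4SAHMK/p)$. The letters $C,c$ denote positive absolute constants that may change between lines.

\section{Greedy MARL with Lossy Communication}

\subsection{Algorithm}

Every sample of agent $j$ is delivered to $\cN_j$. Agent $j$ always stores it. Each other recipient stores it with probability $q\in(0,1]$, independently of everything else, and forwards it in either case. The choice $q=1$ is the protocol of \cite{lidard}. To allow for travel time, the \emph{buffer} used in episode $k$ consists of the stored samples from episodes up to $k-\tau$, for a fixed lag $\tau\ge1$.

An agent whose buffer holds $n(z)$ samples at $z=(h,x,a)$ sets $V_{H+1}=0$ and computes
\begin{equation}\label{eq:update}
\begin{split}
Q(z)&=\frac{2H+\sum_{(r,x')\text{ at }z}\big(r+V_{h+1}(x')\big)}{n(z)+1},\\
V_h(x)&=\max_aQ(h,x,a).
\end{split}
\end{equation}
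This is $Q$-learning with full replay, in which the initial value $2H$ counts as one sample. Its influence is of order $H/n$, below the sampling error $H/\sqrt n$, so it is not a confidence bonus. Indeed, Theorem~\ref{thm:lower} shows that a lone agent using \eqref{eq:update} can have linear regret.

\begin{algorithm}[h]
\caption{Greedy $Q$-learning with replay (agent $m$)}\label{alg}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\State Compute $Q_m^k,V_m^k$ from the buffer by \eqref{eq:update}.
\State Follow a policy $\pi_m^k$ that is greedy for $Q_m^k$.
\State Store each own sample and send it for $\gamma$ hops.
\State Store each received sample with probability $q$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following definitions describe the network.

\begin{definition}[Exposed set]
A set $W$ of agents is \emph{exposed} if at least one of the following holds:

(a) every $m\in W$ has a \emph{private neighbor}, that is, a $j\in\cN_m$ lying in no $\cN_{m'}$ with $m'\in W\setminus\{m\}$;

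(b) every $m\in W$ has at most $1/q$ other members of $W$ in $\cN_m$.
\end{definition}

Sets of type (a) are the irredundant sets of \cite{cockayne}. In both cases each member has a source, its private neighbor or itself, that can dominate its buffer without swamping the other members. Subsets of exposed sets are exposed.

\begin{definition}[Crowding number]
For nonempty $\cT\subseteq[M]$, let $I(\cT)$ be the largest size of an exposed subset of $\cT$. Put
\[
\kappa(\cT)=|\cT|/I(\cT),\qquad \kappa=\max_{\cT}\kappa(\cT).
\]
\end{definition}

Independent sets are exposed, so $\kappa$ is at most the chromatic number of $G_\gamma$. If $G_\gamma$ is complete, then $\kappa\ge qM/2$.

\subsection{Convergence proof}

In the lemmas and proofs of this subsection, rewards and values are divided by $H$. Then $V^*\in[0,1]$, the initial value is $2$, and all estimates lie in $[0,3]$.

For a sample at $z=(h,x,a)$ let $\xi=r+V^*_{h+1}(x')-Q^*(z)$. It has mean zero, satisfies $|\xi|\le1$, and has variance denoted by $\sigma(z)^2$. Let $P_z$ be the law of $x'$ and $\gap(z)=V_h^*(x)-Q^*(z)$. Let $J^\pi[f]$ be the expected sum of $f$ over the triples visited by $\pi$, as a function of the starting point. Then
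\[
\Delta^\pi:=V^*-V^\pi=J^\pi[\gap].
\]
Telescoping $\sigma^2\le P_z(V^*_{h+1})^2-V_h^*(x)^2+2\E r+2\gap$ gives
\begin{equation}\label{eq:var}
J^\pi[\sigma^2]\le2.
\end{equation}

For a buffer with $n$ samples at $z$, let $\hat P_z(x')$ be the number that lead to $x'$, divided by $n+1$. Put
\[
e(z)=\frac{2-Q^*(z)+\sum\xi}{n+1}\in[-2,2].
\]
Define $\hat V^\pi$ by \eqref{eq:update} with the action of $\pi$ in place of the maximum. The greedy policy maximizes $\hat V^\pi$, and its estimated value is $V$. Define $\hat J^\pi$ like $J^\pi$, using the substochastic kernel $\hat P$. Backward induction gives
\begin{equation}\label{eq:sim}
\hat V^\pi-V^*=\hat J^\pi[e-\gap].
\end{equation}

\begin{definition}[Width]
For a set $\mathcal U$ of agents, let $N^k_{\mathcal U}(z)$ count their visits to $z$ up to episode $k-\tau$. With $\nu=1+qN^k_{\mathcal U}(z)$, put
\[
w^k_{\mathcal U}(z)=\frac{\iota\,\sigma(z)}{\sqrt\nu}+\frac{H^2S\iota^2}{\nu}.
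\]
\end{definition}

Widths decrease when $\mathcal U$ grows. Lemmas~\ref{lem:acc} and~\ref{lem:sum} adapt standard arguments: the recursion of \cite{azar} and the layering used for feedback graphs in \cite{lykouris}.

\begin{lemma}[Accuracy]\label{lem:acc}
With probability $1-p/3$, for all $m,k,\pi$, all initial states and all $\theta\in(0,1/2]$, the buffer of agent $m$ in episode $k$ satisfies
\[
|\hat V^\pi-V^\pi|\le\theta\Delta^\pi+\frac C\theta J^\pi[w^k_{\cN_m}].
\]
\end{lemma}

\begin{proof}
Let $\nu=1+qN^k_{\cN_m}(z)$. Each counted visit is stored with conditional probability at least $q$, and the successive samples stored at $z$ are i.i.d. By the Chernoff and Bernstein inequalities and a union bound, with probability $1-p/3$ we always have $n+1\ge c\nu/\iota$, $|e|\le Cw^k_{\cN_m}$, and
\begin{align*}
|\hat P_z(x')-P_z(x')|&\le C\iota\sqrt{P_z(x')/\nu}+C\iota^2/\nu\\
&\le\frac{\theta}{2H}P_z(x')+\frac{CH\iota^2}{\theta\nu}.
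\end{align*}
For $0\le f\le2$ we have $0\le\hat J^\pi[f]\le2H$. Insert the last display into the recursion $\hat J=f+\hat P\hat J$ and unroll along $P$. Since $(1\pm\theta/2H)^H\in[1-\theta,1+\theta]$,
\[
|\hat J^\pi[f]-J^\pi[f]|\le\theta J^\pi[f]+\frac{CH^2S\iota^2}{\theta}J^\pi[1/\nu].
\]
Apply this to $f=|e|$ and $f=\gap$ in \eqref{eq:sim}.
\end{proof}

\begin{lemma}[Sum of widths]\label{lem:sum}
Fix $\cT\subseteq[M]$, and let $\alpha$ be the independence number of $G_\gamma$ restricted to $\cT$. With probability $1-p/(9M)$,
\begin{multline*}
\sum_{k}\sum_{j\in\cT}J^{\pi_j^k}[w^k_{\cN_j\cap\cT}](x^k)
\le C\sqrt{\alpha HSA|\cT|K\iota^3/q}\\
+CH^3S^2A\iota^2\big(\tau|\cT|+\alpha\iota/q\big).
\end{multline*}
\end{lemma}

\begin{proof}
Fix $z$ and $\lambda\ge0$. The \emph{level} of a visit by $j$ in episode $k$ is $N^k_{\cN_j\cap\cT}(z)$. Let $k_j$ be the last episode in which this number is at most $\lambda$. Among visits of level at most $\lambda$, set aside those made by each $j$ after episode $k_j-\tau$. There are at most $\tau|\cT|$ of these.

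Pick $j$ with the largest $k_j$. The remaining visits by $j$ and its neighbors are all counted in $N^{k_j}_{\cN_j\cap\cT}(z)\le\lambda$. Delete these agents and repeat. The picked agents form an independent set, so at most $\tau|\cT|+\alpha\lambda$ visits have level at most $\lambda$.

In increasing order of level, visit number $\tau|\cT|+i$ therefore has level at least $i/\alpha$. For fixed $\eta\in(0,1]$, the sum of $\min\{1,1/(\eta\nu)\}$ over all visits to all triples is thus at most
\[
CHSA\big(\tau|\cT|+\alpha\iota/(q\eta)\big).
\]
Each trajectory contributes at most $H$. By Freedman's inequality, the same bound holds for the sum of conditional expectations, with a larger $C$.

Use $\eta=1$ for the second term of the width. For the first, use $\sigma/\sqrt\nu\le\eta\sigma^2+\min\{1,1/(\eta\nu)\}$ and \eqref{eq:var}, with $\eta^2=\min\{1,\alpha HSA\iota/(q|\cT|K)\}$.
\end{proof}

The next three lemmas show that a crowded set always contains many optimists. We begin with one agent and prescribed sample sizes.

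Let $Z^*$ be the set of the $HS$ triples $(h,x,\pi^*_h(x))$. Give each $z\in Z^*$ two infinite streams, with all entries independent. The \emph{own} stream consists of samples from $\mathbb P_z$. Each entry of the \emph{overheard} stream is such a sample with probability $q$, and is blank otherwise.

Fix integers $N=(N(z))_{z\in Z^*}\ge0$ and put $\nu=1+qN$. A buffer is \emph{$N$-admissible} if, at each $z\in Z^*$, it consists of
\begin{itemize}
\item the samples in an overheard prefix of length between $N(z)$ and $(1+\delta)N(z)$, and
\item an own prefix of length at most $\delta\nu(z)$.
\end{itemize}
Let $O(N,x)$ be the event that every $N$-admissible buffer has $\hat V_1^{\pi^*}(x)\ge V_1^*(x)$.

\begin{lemma}[Robust optimism]\label{lem:opt}
There are absolute constants $c_0,\rho>0$ such that, for $\delta=c_0/(H^{3/2}S)$, we have $\Pr(O(N,x))\ge\rho$ for all $N$ and $x$.
\end{lemma}

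\begin{proof}
Identify each $z\in Z^*$ with its step and state. The \emph{base} buffer uses exactly $N(z)$ overheard entries and no own entries. Its size $n$ at $z$ is binomial, so
\[
b(z):=\E\tfrac1{n+1}\in[\tfrac1\nu,\tfrac2\nu],\qquad \E(n+1)^{-i}\le C\nu^{-i}\quad(i\le4).
\]
Put $\beta=\sigma/\sqrt\nu+1/\nu$. Conditioning on $n$ gives
\begin{equation}\label{eq:mom}
\E e\in[b,2b],\quad\|e\|_4\le C\beta,\quad\Var\,e\ge\frac{\sigma^2}\nu-\frac C{\nu^2}.
\end{equation}
It also gives, for a fixed function $u$,
\begin{equation}\label{eq:row}
\E\hat P_zu=(1-b)P_zu=:\bar P_zu,\quad\Var(\hat P_zu)\le bP_zu^2.
\end{equation}
Let $\bar J$ denote sums along $\pi^*$ under $\bar P$. The function $Y=\bar J[b]$ is the mass that $\bar P$ loses, so $Y\le1$.

\emph{Step 1: second moments.} Let $U=\hat V^{\pi^*}-V^*$ for the base buffer, so that $U=e+\hat PU$ and $|U|\le3$. Fix any starting point $z_0$, and let $\phi$ be its occupancy measure under $\bar P$. With $\zeta(z)=(\hat P_z-\bar P_z)U$,
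\[
U(z_0)=\underbrace{\textstyle\sum\phi\,\E e}_{U_0}+\underbrace{\textstyle\sum\phi\,(e-\E e)}_{U_1}+\underbrace{\textstyle\sum\phi\,\zeta}_{U_2}.
\]
Write $Y_0=Y(z_0)$ and $\Sigma^2=\sum\phi^2\sigma^2/\nu$. The terms of $U_1$ are independent, so \eqref{eq:mom} yields $U_0\in[Y_0,2Y_0]$ and
\begin{equation}\label{eq:U1}
\|U_1\|_4\le C(\Sigma+Y_0),\qquad\|U_1\|_2^2\ge\Sigma^2-CY_0^2.
\end{equation}

The variable $\zeta(z)$ depends only on samples at $z$ and at later steps. It has mean zero given all samples not at $z$. The terms of $U_2$ are therefore orthogonal, and by \eqref{eq:row},
\begin{equation}\label{eq:U2}
\|U_2\|_2^2\le\textstyle\sum_z\phi(z)^2\,b(z)\,P_z\E U^2.
\end{equation}
Using $|U|\le3$ here, together with $\Sigma^2\le Y_0$, shows that $\E U^2\le CY$ at every starting point. Insert this back into \eqref{eq:U2}. Since $P_zY\le b+(1-b)P_zY=Y(z)$ and $\phi(z)Y(z)\le Y_0$, we obtain $\|U_2\|_2\le CY_0$. Hence, for every $z_0$,
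\begin{equation}\label{eq:L2}
\|U(z_0)\|_2\le C(\Sigma+Y_0)\le C\bar J[\beta](z_0).
\end{equation}

\emph{Step 2: a positive margin.} Take $z_0=(1,x)$. We claim that $\E U(z_0)_+\ge c(\Sigma+Y_0)$. Let $C'$ be a large constant. If $\Sigma\le C'Y_0$, the claim follows from $\E U(z_0)\ge Y_0$. Otherwise, \eqref{eq:U1} and H\"older's inequality give
\[
\E|U_1|\ge\|U_1\|_2^3/\|U_1\|_4^2\ge c\Sigma,
\]
with $c$ independent of $C'$. As $U_1+U_2$ has mean zero, $\E U(z_0)_+\ge\frac12\E|U_1+U_2|\ge c\Sigma/2-CY_0$. This proves the claim. By \eqref{eq:L2} and the Paley--Zygmund inequality, there are absolute $c_1,\rho>0$ with
\begin{equation}\label{eq:PZ}
\Pr\big(U(z_0)\ge c_1(\Sigma+Y_0)\big)\ge2\rho.
\end{equation}

\emph{Step 3: added samples.} Let $U'$ and $n'$ belong to an admissible buffer. Subtracting the two recursions gives
\begin{multline*}
(n'+1)(U'-U)(z)=\sum_{\rm added}\big(\xi+U(x')-U(z)\big)\\+\sum_{\rm all}(U'-U)(x').
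\end{multline*}
Let $\Psi(z)\le3$ be the maximum of $|U'(z)-U(z)|$ over admissible buffers. The samples that may be added at $z$ number at most $2\delta\nu$ in expectation. They are independent of the base buffer and of all later steps. Use $n'\ge n$, and bound the sum of the $\xi$ by Doob's inequality on each stream. Then
\begin{align*}
\E\Psi(z)\le{}&C\sqrt\delta\,\beta+C\delta\big(P_z\|U\|_2+\|U(z)\|_2\big)\\
&+(1-b+4\delta)P_z\E\Psi.
\end{align*}
For $0\le u\le3$ we have $P_zu\le3b+\bar P_zu$. With \eqref{eq:L2}, this gives
\[
\E\Psi\le C\sqrt\delta\,\beta+C\delta\bar J[\beta]+(1+4\delta)\bar P\,\E\Psi.
\]
Unroll, using $\delta\le1/H$ and $\bar J[\bar J[\beta]]\le H\bar J[\beta]$. By Cauchy--Schwarz, $\bar J[\beta](z_0)\le\sqrt{HS}(\Sigma+Y_0)$. Therefore
\[
\E\Psi(z_0)\le C(\sqrt\delta+\delta H)\bar J[\beta](z_0)\le C\sqrt{c_0}\,(\Sigma+Y_0).
\]
For small $c_0$, Markov's inequality shows that $\Psi(z_0)$ exceeds the margin in \eqref{eq:PZ} with probability at most $\rho$.
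\end{proof}

In the actual process the sample sizes are adaptive and differ between agents. In a crowded set, however, they have few degrees of freedom. The proof uses sensitivity sampling \cite{langberg}.

\begin{lemma}[Few count profiles]\label{lem:cover}
Fix $\cT$ and put $I=I(\cT)$. There is a family $\mathcal F\subseteq\{0,\dots,MK\}^{\cT}$ with $\log|\mathcal F|\le CI\iota^3/\delta^2$ and the following property. For every $o\in\{0,\dots,K\}^M$, some $N'\in\mathcal F$ satisfies
\begin{equation}\label{eq:adm}
N'_m\le\sum_{j\in\cN_m\setminus\{m\}}o_j\le(1+\delta)N'_m,\qquad o_m\le\delta qN'_m
\end{equation}
for all but $CI\iota/\delta$ agents $m\in\cT$.
\end{lemma}

\begin{proof}
Let $\epsilon=\delta/8$ and $N_m=\sum_{j\in\cN_m}o_j$. Consider only those $j$ with $o_j>0$ that lie in some $\cN_m$, $m\in\cT$. Let $\mu_j$ be the least $N_m$ over such $m$.

Given $\lambda$, choose a minimal subset of $\{m\in\cT:N_m\le\lambda\}$ with the same union of neighborhoods. By minimality it is exposed of type (a). Hence $\sum_{j:\mu_j\le\lambda}o_j\le I\lambda$. Summing over dyadic $\lambda$ gives $\sum_jo_j/\mu_j\le CI\iota$.

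Let $R=3\epsilon^{-2}\log(8M)$ and $p_j=\min\{1,Ro_j/\mu_j\}$. Independently set $\tilde o_j=o_j/p_j$ with probability $p_j$, and $\tilde o_j=0$ otherwise. Every random term of $\tilde N_m=\sum_{j\in\cN_m}\tilde o_j$ is at most $N_m/R$. By the Chernoff bound, with probability $3/4$ all $m\in\cT$ satisfy $|\tilde N_m-N_m|\le\epsilon N_m$. With probability $1/2$, the support of $\tilde o$ has size at most $CRI\iota$. Fix an outcome with both properties, and set $N'_m=\lceil(1-2\epsilon)\tilde N_m\rceil$.

Each nonzero $\tilde o_j$ takes one of at most $2MK$ values. The number of resulting vectors $N'$ is thus at most $\exp(CRI\iota^2)$. If $o_m\le\epsilon qN_m$, then
\[
(1-2\epsilon)\tilde N_m\le N_m-o_m\le N_m\le\frac{N'_m}{1-3\epsilon},
\]
which gives \eqref{eq:adm}, because $N_m-o_m$ is an integer.

Group the remaining $m\in\cT$ by the dyadic scale of $o_m$. Each has fewer than $2/(\epsilon q)$ neighbors in its group. Following \cite{lovasz}, split a group into $\lceil2/\epsilon\rceil$ parts so as to minimize the number of edges inside parts. Every agent then has at most $1/q$ neighbors in its part, since otherwise moving it would reduce that number. Each part is exposed of type (b), so it has size at most $I$.
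\end{proof}

\begin{lemma}[Optimists persist]\label{lem:persist}
There is an absolute constant $C_1$ with the following property. Suppose
\begin{equation}\label{eq:cond}
1/q\ge C_1HS\iota,\qquad\kappa(\cT)\ge C_1H^4S^3\iota^3.
\end{equation}
Then with probability $1-p/(3M)$, for all $k\le K$ and all $x$, at least $\rho|\cT|/8$ agents $m\in\cT$ have $V^k_{m,1}(x)\ge V_1^*(x)$.
\end{lemma}

\begin{proof}
Reveal the visits one at a time, ordered by episode, step and agent. At time $t$, the visitor $j$ and the triple $z$ are known from the past. The sample $y$ is drawn first, and then the recipients' storage coins. If $z\in Z^*$, this reveals the next entry of the own stream of $j$ and of the overheard stream of each other recipient.

Fix $m$, $x$ and $N\in\{0,\dots,MK\}^{Z^*}$. Let $f(t)$ be the probability of $O(N,x)$ when the entries of agent $m$ revealed by time $t$ are completed with fresh independent entries. Every revealed entry has the correct conditional law, so $f$ is a martingale. By Lemma~\ref{lem:opt}, $f(0)\ge\rho$. Put $F=2-f\in[1,2]$.

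\emph{Step 1: shared samples have little effect.} Suppose that $m\ne j$ is a recipient at time $t$. The ratio $F(t)/F(t-1)$ equals some $u(y)$ if $m$ stores the sample, and some $u_0$, not depending on $y$, if it does not. Both lie in $[1/2,2]$, and $q\E u+(1-q)u_0=1$, where $\E$ averages over $y$. Define
\[
\lambda_t=q\sqrt{u(y)}+(1-q)\sqrt{u_0}.
\]
Set $\lambda_t=1$ at all other times, and let $\Pi(t)=\prod_{t'\le t}\lambda_{t'}$.

On $[0,2]$ we have $\sqrt u\le1+(u-1)/2-(u-1)^2/12$. Hence
\[
\lambda_t\le1+qX,\qquad X=\frac{u-\E u}2-\frac{(u-1)^2}{12}.
\]
With $v=\E(u-1)^2$, we have $|X|\le1$, $\E X=-v/12$ and $\E X^2\le v$. Consequently
\[
\E\lambda_t^{1/(12q)}\le\E\exp(X/12)\le1+\frac{\E X}{12}+\frac{\E X^2}{144}\le1.
\]
So $\Pi^{1/(12q)}$ is a supermartingale. Apply Ville's inequality and a union bound over $m,x,N$. With probability $1-p/(6M)$, all these processes satisfy, at all times,
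\begin{equation}\label{eq:Pi}
\log\Pi(t)\le CqHS\iota\le\rho/16.
\end{equation}

\emph{Step 2: storage coins average out.} Fix $x$ and one member of $\mathcal F$ for each $z\in Z^*$. This assigns a vector $N$ to each $m\in\cT$, and hence processes $f_m,F_m,\Pi_m$. The product
\[
\prod_{m\in\cT}\frac{\sqrt{F_m(t)/F_m(0)}}{\Pi_m(t)}
\]
is a supermartingale. Indeed, given the past and $y$, the one-step factors of the recipients other than $j$ are independent and have mean one. The factor of $j$ depends only on $y$, and has mean at most one by Jensen's inequality.

There are at most $S|\mathcal F|^{HS}$ such products. With probability $1-p/(6M)$, the logarithm of each stays below
\[
CHS\,I(\cT)\iota^3/\delta^2\le\rho|\cT|/16,
\]
by \eqref{eq:cond}. Moreover, $\log(F_m(t)/F_m(0))\ge\rho/2-f_m(t)$. Combining these facts with \eqref{eq:Pi} gives
\[
\sum_{m\in\cT}f_m(t)\ge\rho|\cT|/4
\]
for all $t$, $x$ and choices from $\mathcal F$.

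\emph{Step 3: the actual buffers.} Let $t$ be the end of episode $k-\tau$, or $t=0$ if $k\le\tau$. For each $z\in Z^*$, choose from $\mathcal F$ by applying Lemma~\ref{lem:cover} to the agents' visit counts. All but $CHS\,I(\cT)\iota/\delta\le\rho|\cT|/8$ members of $\cT$ then have admissible buffers. At least $\rho|\cT|/4$ members have $f_m(t)>0$. For an agent with both properties, some completion of its streams lies in $O(N,x)$. Its present buffer therefore satisfies $V^k_{m,1}(x)\ge\hat V_1^{\pi^*}(x)\ge V^*_1(x)$.
\end{proof}

One crowded set anywhere in the network now suffices for everybody.

\begin{theorem}[Regret of every greedy agent]\label{thm:all}
Suppose $1/q\ge C_1HS\iota$ and $\kappa\ge C_1H^4S^3\iota^3$. Let $D$ be the diameter of $G_\gamma$. With probability $1-p$, every agent running Algorithm~\ref{alg} satisfies
\begin{multline*}
\Reg_m(K)\le CD^2\sqrt{H^3SAK\iota^3/q}\\+CD^2H^4S^2A\iota^2(\tau+\iota/q).
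\end{multline*}
\end{theorem}

\begin{proof}
Fix $\cT$ satisfying \eqref{eq:cond}. Fix an episode, suppress $k$, and write $\Delta_m=\Delta^{\pi_m}(x^k)$. Call $j$ an \emph{optimist} if $V_{j,1}(x^k)\ge V_1^*(x^k)$. For an optimist, Lemma~\ref{lem:acc} gives
\begin{equation}\label{eq:optimist}
(1-\theta)\Delta_j\le\frac C\theta J^{\pi_j}[w_{\cN_j}].
\end{equation}
Any agent $m$ rates $\pi_m$ at least as highly as $\pi_v$, for any $v$. So Lemma~\ref{lem:acc} also gives
\begin{equation}\label{eq:follow}
\begin{split}
(1-\theta)\Delta_m\le{}&(1+\theta)\Delta_v\\&+\frac C\theta\big(J^{\pi_m}[w_{\cN_m}]+J^{\pi_v}[w_{\cN_m}]\big).
\end{split}
\end{equation}
If $v\in\cN_m$, then $w_{\cN_m}\le w_{\{v\}}$. Take $\theta=1/(2D)$, and fix a shortest path $\mathcal P_{mj}$ in $G_\gamma$ from $m$ to each $j\in\cT$. If $j$ is an optimist, chaining \eqref{eq:follow} along the path and ending with \eqref{eq:optimist} yields
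\[
\Delta_m\le CD\sum_{v\in\mathcal P_{mj}}J^{\pi_v}[w_{\{v\}}].
\]
Average this over the optimists in $\cT$. By Lemma~\ref{lem:persist}, the result is at most $8/\rho$ times the average over all of $\cT$. Sum over $k$, apply Lemma~\ref{lem:sum} to each singleton $\{v\}$, and multiply by $H$ to restore the units.
\end{proof}

For a speedup, every agent needs a crowded set nearby. A long message life provides one on any graph, by ball growing \cite{awerbuch}.

\begin{lemma}[Balls are crowded]\label{lem:ball}
Let $\ell=\lfloor\gamma/(4\log_2(2M))\rfloor\ge1$. For each $m$ there is $r\in[\gamma/4,\gamma/2]$ such that $\cT_m=\mathcal B(m,r)$ satisfies $\kappa(\cT_m)\ge\frac12\min\{\ell,q|\cT_m|\}$.
\end{lemma}

\begin{proof}
A ball cannot double in size more than $\log_2M$ times. So some $r=\gamma/4+i\ell$ with $0\le i\le\log_2M$ has $|\mathcal B(m,r+\ell)|\le2|\cT_m|$. The set $\cT_m$ is a clique of $G_\gamma$. Its exposed subsets of type (b), including singletons, therefore have size at most $2/q$.

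Let $W\subseteq\cT_m$ be of type (a), with $|W|\ge2$. The \emph{cell} of $v\in W$ consists of the agents strictly closer to $v$ than to every other member of $W$. Cells are disjoint, and a cell contains every shortest path from $v$ to one of its points.

The private neighbor $j$ of $v$ lies in the cell. If $d(v,j)\ge\gamma/3$, the cell has at least $\gamma/3$ points. Otherwise it contains $\mathcal B(j,\gamma/3)$, because the other members are farther than $\gamma$ from $j$. By connectivity, this ball also has at least $\gamma/3$ points.

Each cell thus has at least $\ell$ points within distance $\ell$ of $v$: either the whole cell is that close, or it contains a shortest path of length $\ell$ from $v$. Hence $|W|\ell\le|\mathcal B(m,r+\ell)|\le2|\cT_m|$.
\end{proof}

\begin{theorem}[Speedup on every connected graph]\label{thm:speed}
There is an absolute constant $C_2$ such that, if
\[
1/q\ge C_2HS\iota,\qquad q\min\{M,\gamma\}\ge C_2H^4S^3\iota^3,
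\]
then with probability $1-p$,
\begin{multline*}
\Reg_G(K)\le C\sqrt{\alpha(G_{\gamma/4})H^3SAMK\iota^3/q}\\+CMH^4S^2A\tau\iota^2.
\end{multline*}
\end{theorem}

\begin{proof}
We have $\ell\ge q\gamma$ and $|\cT_m|\ge\min\{M,\gamma/4\}$. By Lemma~\ref{lem:ball}, every $\cT_m$ satisfies \eqref{eq:cond}. Also $\cT_m\subseteq\cN_j$ for all $j\in\cT_m$. Use \eqref{eq:optimist} and \eqref{eq:follow} with $\theta=1/2$, and average over the optimists in $\cT_m$:
\[
\Delta_m\le CJ^{\pi_m}[w_{\cN_m}]+\frac C{|\cT_m|}\sum_{j\in\cT_m}J^{\pi_j}[w_{\cT_m}].
\]
Sum over $m$ and $k$. Apply Lemma~\ref{lem:sum} to $[M]$ and to each clique $\cT_m$. The square-root terms add up to
\[
C\sqrt{HSAK\iota^3/q}\,\Big(\sqrt{\alpha(G_\gamma)M}+\sum_m|\cT_m|^{-1/2}\Big).
\]
The Caro--Wei bound gives $\sum_m|\mathcal B(m,\gamma/4)|^{-1}\le\alpha(G_{\gamma/4})$. By Cauchy--Schwarz, the bracket is at most $2\sqrt{\alpha(G_{\gamma/4})M}$.

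For the additive terms, note that $\iota/q\le|\cT_m|$. The sets $\cT_m$ of pairwise nonadjacent agents are disjoint, so also $\alpha(G_\gamma)\iota/q\le M$. Multiplying by $H$ completes the proof.
\end{proof}

\begin{remark}[Comparison with centralized control]
If $\gamma$ is at least the diameter of $G$, increasing it leaves $G_\gamma$ unchanged. Theorem~\ref{thm:speed} then applies with $\alpha=1$ and with $M$ in place of $\min\{M,\gamma\}$. The average regret has leading order $\sqrt{H^3SAK/(qM)}$. Each agent stores the experience of about $qM$ agents, and this is the minimax rate of a centrally controlled team of that size \cite{lancewicki}. At the largest permitted $q$, the loss against a controlled team of all $M$ agents is $\tilde{\mathcal O}(\sqrt{HS})$.
\end{remark}

\section{Impossibility Results}

We now show that both $1/q$ and $\kappa$ must be large. We first describe a way of flipping a fair coin that biases every agent's estimate downward. We then build an MDP in which greedy agents carry out these flips, although they always share one initial state.

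\subsection{Biasing every agent}

If $q=1$, group agents with equal neighborhoods into \emph{classes}. If $q<1$, each agent is its own class. Every $\cN_m$ is a union of classes. Let $q_{mg}$ be the probability that $m$ stores a sample from class $g$. It is $1$ for the class of $m$, $q$ for the other classes in $\cN_m$, and $0$ otherwise. Put $d_m=\sum_gq_{mg}$ and $L=1+\ln M$.

Fix an integer $t\ge1/q$. A \emph{plan} gives each class $g$ a length $a_g\ge t$ and a \emph{watcher}, an agent $v_g$ with $q_{v_gg}>0$. Class $g$ produces a block of $a_g$ fair signs, which are stored as usual. Let $\Xi_g$ be the sum of those stored by the watcher. If $\Xi_g>0$, the class produces a second block of the same length. Let $X_m$ be the sum of all signs stored by $m$, divided by
\[
\bar n_m=\textstyle\sum_gq_{mg}a_g\big(1+\mathbf 1[\Xi_g>0]\big).
\]

\begin{lemma}[Downward bias]\label{lem:bias}
There is a random plan with all $a_g\le2tM/q$ such that, for every $m$, the variable $\sqrt{td_m}\,X_m$ has subexponential norm at most $C$ and mean at most $-c\max\{\sqrt q,1/\kappa\}/L^2$.
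\end{lemma}

\begin{proof}
Condition on a plan, and put $n_m=\sum_gq_{mg}a_g\ge td_m$. Then $n_m\le\bar n_m\le2n_m$. The first blocks contribute to the numerator of $X_m$ a sum of independent centered terms, bounded by one, of total variance $n_m$. Given the first blocks, the same holds for the second blocks, with variance at most $n_m$. Bernstein's inequality gives the norm bound.

The second blocks contribute nothing to $\E X_m$. Given all the $\Xi_g$, the signs that $m$ stores from the first block of $g$ have expected sum $\lambda_{mg}\Xi_g$. Here $\lambda_{mg}=1$ if $m=v_g$, and $\lambda_{mg}=q_{mg}$ otherwise.

The $\Xi_g$ are independent and symmetric. A positive $\Xi_g$ lowers $1/\bar n_m$ by at least $q_{mg}a_g/(4n_m^2)$. Comparing second and fourth moments gives $\E|\Xi_g|\ge\frac12\sqrt{q_{v_gg}a_g}$. Therefore
\begin{equation}\label{eq:bias}
\E[X_m\mid\text{plan}]\le-\sum_g\frac{\lambda_{mg}\,q_{mg}a_g\sqrt{q_{v_gg}a_g}}{16n_m^2}.
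\end{equation}
Every summand is nonnegative, so it suffices to find a large one.

\emph{Case $\sqrt q\ge1/\kappa$.} Let each class be watched by one of its members. Take $a_g=t\lfloor M/R_g\rfloor$, with the $R_g$ independent and uniform on $[M]$. Then $n_m\le10td_mL$ with probability at least $0.9$. Let $i$ be the number of other classes in $\cN_m$, so that $d_m=1+qi$.

If $qi\le1$, the summand for the class of $m$ is then at least $c/(L^2\sqrt t)$. If $qi>1$, note that $\Pr(a_g\ge ti)\ge1/(2i)$. With probability at least $0.39$, one of the $i$ classes has $a_g\ge ti$. When both events occur, its summand is at least
\[
\frac{c\,q^2(ti)^{3/2}}{(tqiL)^2}\ge\frac{c\sqrt q}{L^2\sqrt{td_m}}.
\]

\emph{Case $\sqrt q<1/\kappa$.} Now $q<1$, so classes are agents. Repeatedly remove a largest exposed subset of the remaining agents. This partitions $[M]$ into at most $\kappa L$ exposed sets. Refine them by the dyadic scale of $d_m$, obtaining at most $2\kappa L^2$ parts. Choose one part $W$ uniformly.

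For $m\in W$, let $j(m)$ be its private neighbor if $W$ has type (a), and let $j(m)=m$ otherwise. Give $j(m)$ the watcher $m$ and the length $\lceil td_m/q_{m,j(m)}\rceil$. All other agents have length $t$ and watch themselves.

For either type, each $m\in W$ has $n_m\le6td_m$. Its summand for $j(m)$ in \eqref{eq:bias} is thus at least $c/\sqrt{td_m}$. Finally, $m\in W$ with probability at least $1/(2\kappa L^2)$.
\end{proof}

\subsection{Linear regret}

\begin{theorem}[Necessity of loss and crowding]\label{thm:lower}
There is an absolute constant $C_3$ such that the following holds for all $G,\gamma,q$, with $\tau=1$. Put $B=2MS$ if $q=1$, and $B=2MS/(q(1-q))$ otherwise. Suppose
\[
S\ge C_3\min\{1/q,\kappa^2\}(1+\ln M)^5.
\]
Then there are an MDP with $S$ states, $A=3$ and $H=4$, and a rule for the initial states, under which with probability at least $1/2$,
\[
\Reg_m(K)\ge K/B^{C_3}\quad\text{for all $m$ and all }K\ge B^{C_3}.
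\]
\end{theorem}

\begin{proof}
Let $s=S-3$ and $\omega=\lceil B^{C'}\rceil$ for a large constant $C'$. The notation $O^*$ hides factors $(B\log\omega)^{C}$ with $C$ independent of $C'$. Each fixed positive power of $\omega$ therefore dominates the hidden factors. Put $\epsilon=\omega^{-9}$.

\emph{The MDP.} Only the entrances and the gate have more than one action. Rewards not listed are zero.
\begin{itemize}
\item Step 4. State \textsf{id} pays $0$ or $1$ with equal probability. State \textsf{flat} pays $1/2$.
\item Step 3. State \textsf{L} leads to \textsf{flat}, \textsf{R} leads to \textsf{id}, and \textsf{mix} leads to each with probability $1/2$.
\item Step 2. Coin $i\in[s]$ pays $1/2\pm\omega^{-4}$ with a fair sign, and \textsf{safe} pays $1/2-\omega^{-11}$. These all lead to \textsf{mix}. States \textsf{L} and \textsf{R} pay $1/2-\epsilon$ and lead to their namesakes.
\item Step 1. Entrance $i\in[s]$ has three actions, leading to \textsf{L}, coin $i$ and \textsf{R}. The \textsf{gate} has a risky action leading to a uniformly random coin, and an action leading to \textsf{safe}. State \textsf{train} leads to a uniformly random state of step 2. State \textsf{stir} leads to \textsf{R}.
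\end{itemize}
An agent will choose the coin at an entrance only when its estimate of \textsf{id} is almost exactly $1/2$. This lets the adversary address one class at a time.

\emph{The adversary.} For each coin, draw an independent plan from Lemma~\ref{lem:bias} with $t=\omega^{12}$. Start $\omega^{11}$ episodes at \textsf{train}, and then start episodes at \textsf{stir}. Encode the rewards at \textsf{id} as signs. Let $\Gamma_m(k)$ be the sum of those stored by $m$ in the first $k$ \textsf{stir} episodes. Let $k_m$ be the first $k\ge\omega^{16}$ with $|\Gamma_m(k)|\le M$.

At $k_m$, pause the stirring and \emph{serve} the class of $m$. That is, for each $i$, use entrance $i$ until the class has produced the one or two blocks that the plan of coin $i$ requires. Once every class has been served, always start at \textsf{gate}. Coin flips outside these blocks are called \emph{stray}.

\emph{Step 1: the classes are separated.} The walk $\Gamma_m$ has i.i.d.\ symmetric increments, bounded by $M$, with variance in $[1,M]$. It cannot jump over $[-M,M]$. Let $y=100M^2\omega^8$. By optional stopping, the probability that $|\Gamma_m|$ reaches $y$ between times $\omega^{16}$ and $k_m$ is at most $1/(100M)$. The expected wait for $|\Gamma_m|$ to leave $(M,y)$ is at most $(y+M)^2$. So with probability $0.98$, all $k_m$ are $O^*(\omega^{16})$.

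Let $m'$ lie in another class. We find fair signs in $\Gamma_{m'}(\omega^{16})$ that do not affect the path of $\Gamma_m$:
\begin{itemize}
\item If $q<1$, take the signs drawn by $m'$ and not stored by $m$.
\item If $q=1$ and $\cN_{m'}\not\subseteq\cN_m$, take the signs of an agent in $\cN_{m'}\setminus\cN_m$.
\item Otherwise choose $j\in\cN_m\setminus\cN_{m'}$. Take the signs of $m'$ in the episodes where $j$ draws the opposite sign.
\end{itemize}
In each case there are, with overwhelming probability, at least $\omega^{16}/B$ such signs. Conditioning on everything else fixes $k_m$. A sum of $n$ fair signs takes any one value with probability $O(n^{-1/2})$. Hence, with probability $1-O^*(\omega^{-1/2})$, all such pairs satisfy
\begin{equation}\label{eq:sep}
|\Gamma_{m'}(k_m)|\ge\omega^{7.5}.
\end{equation}

\emph{Step 2: concentration.} Whether a sample belongs to a block or to a \textsf{stir} episode is decided before it is drawn. So for each agent and triple, the stored samples of each kind, and those of all kinds together, are initial segments of i.i.d.\ sequences. With probability $0.99$, every such segment of length $n\le\omega^{18}$ has sign sums and transition counts within $C\sqrt{n\log\omega}$ of their means, and the same holds for the numbers of messages stored. We work on this event. After training, every count at steps 2--4 is at least $\omega^{11}/(2S)$. The initial value then affects those estimates by $O^*(\omega^{-11})$.

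\emph{Step 3: the plans are executed.} Let $u_m=V_{m,4}(\textsf{id})-1/2$. During a service, $u_m=O^*(\omega^{-8})$. Up to an error $O^*(\omega^{-9.5})$, agent $m$ values the step-2 states \textsf{L}, coin $i$ and \textsf{R} at
\[
1-\epsilon,\qquad1+u_m/2,\qquad1-\epsilon+u_m.
\]
As long as there have been $O^*(\omega^{12})$ episodes other than stirring, their signs change $u_m$ by $O^*(\omega^{-10})$. Members of the served class then have $|u_m|\le\epsilon$, so the coin is their best option by at least $\epsilon/4$. By \eqref{eq:sep}, all other agents have $|u_m|\ge3\epsilon$, so the coin trails their best option by at least $\epsilon/4$.

At an entrance, the estimate of an action exceeds the value of its successor by an amount in $[0,8/(n+1)]$. An action trailing by $\epsilon/4$ is therefore chosen only while its count $n$ is below $32/\epsilon$. Each choice increases that count, so there are $O^*(\omega^9)$ such choices in total. Every other service episode advances a block. Thus all services do finish within $O^*(\omega^{12})$ episodes. Including training, there are $O^*(\omega^{11})$ stray flips.

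\emph{Step 4: all agents are biased.} The block signs and their storage coins may be drawn in advance. The resulting variables $X_{m,i}$, $i\in[s]$, are independent copies of $X_m$. Put $\mu=c\max\{\sqrt q,1/\kappa\}/L^2$. The hypothesis on $S$ makes $s\mu^2/L$ a large constant or more. By Lemma~\ref{lem:bias} and Bernstein's inequality, with probability $0.99$ every $m$ satisfies
\begin{equation}\label{eq:low}
\bar X_m:=\frac1s\sum_iX_{m,i}\le-\frac{\mu}{2\sqrt{td_m}}\le-\omega^{-6}B^{-C}.
\end{equation}

\emph{Step 5: the risky action is abandoned.} We claim that no agent takes it more than $\omega^{11}$ times. Suppose that this has held so far, and that $m$ has taken it exactly $\omega^{11}$ times.

Stray flips still number $O^*(\omega^{11})$, so their sums are $O^*(\omega^{5.5})$. The count of $m$ at coin $i$ is within $O^*(\omega^{11})$ of that coin's $\bar n_m\ge\omega^{12}$. Its average stored sign there is thus $X_{m,i}+O^*(\omega^{-6.5})$, and $X_{m,i}=O^*(\omega^{-6})$. Its transition frequencies for the risky action are within $O^*(\omega^{-5.5})$ of uniform. Hence it values that action at
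\[
\tfrac12+V_{m,3}(\textsf{mix})+\omega^{-4}\bar X_m+O^*(\omega^{-10.5}).
\]
It values the other action at no less than $\frac12+V_{m,3}(\textsf{mix})-\omega^{-11}$. By \eqref{eq:low} the latter is larger, which proves the claim.

So each agent moves from \textsf{gate} to \textsf{safe} in all but $O^*(\omega^{16})$ episodes, and each such move has regret $\omega^{-11}$. The failure probabilities above sum to less than $1/2$.
\end{proof}

\begin{remark}[On network structure]
With $q=1$, Theorem~\ref{thm:lower} applies to every graph once $S\ge C_3(1+\ln M)^5$. For every $q$, polylogarithmically many states also suffice when $G_\gamma$ has bounded chromatic number. For $\gamma=1$ this includes grids, bipartite graphs and bounded-degree expanders.

Large degree and a small clique cover are not enough either. Take two cliques joined by a perfect matching. For $\gamma=1$ each clique is exposed, so $\kappa\le2$ and greedy agents can fail. For $\gamma=2$ the power graph is complete, and Theorem~\ref{thm:speed} applies for suitable $q$ and large $M$. One extra hop separates linear regret from a linear speedup.
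\end{remark}

\section{Conclusion}

A network can supply the exploration that greedy agents lack. For this it must lose most messages, and it must contain a set of agents whose data cannot be steered separately. Theorems~\ref{thm:all} and~\ref{thm:lower} show that these two requirements are sufficient and, up to polynomial factors, necessary. Theorem~\ref{thm:speed} shows that on every large connected graph a polynomial message life provides the second one and yields a linear speedup.

Some gaps remain. The threshold for $1/q$ is tight in $S$, but we have no matching factor of $H$. The threshold for $\kappa$ lies between $S^{1/2}$ and $S^3$. The lower bound uses adaptive initial states, so weaker conditions may suffice when the initial state is fixed. Finally, our agents replay their buffers, and we do not know whether one-pass $Q$-learning without a bonus has the same guarantees.

\end{document}
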